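# Private Self-Play with Linear Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in two-player zero-sum episodic Markov games under joint and local differential privacy (JDP and LDP). With $S$ states, $A$ and $B$ actions, horizon $H$ and $K$ episodes, Qiao and Wang (2024) bound the cost of privacy by $H^3S^2AB/\epsilon$ under JDP and by $H^3S^2AB\sqrt K/\epsilon$ under LDP. We privatize Bellman backups of monotone value functions in place of transition counts. Up to logarithms, this gives regret $\sqrt{H^3SABK}+H^3SAB(1/\epsilon+\min\{H,S\})$ under JDP and $H^{5/2}S\sqrt{ABK}/\epsilon$ under sequentially interactive LDP. The executed policies keep one bit of memory, which matters only if the opponent deviates. The output policies are Markov. For a single agent we improve the LDP bound to $H^2S\sqrt{AK}/\epsilon$ and prove a matching lower bound. This determines the minimax regret of sequentially interactive LDP in non-stationary tabular MDPs, for $\epsilon\le1$ and up to logarithms.

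## 1 Introduction

In many applications of reinforcement learning (RL), each episode records the behavior of real people, and a learned policy can leak that record. Joint differential privacy protects a trajectory from the other users. Local differential privacy also protects it from the learning agent. Qiao and Wang (2024) brought both notions to Markov games and analyzed the algorithm DP-Nash-VI under each.

DP-Nash-VI, like the best single-agent methods, releases a noisy count for every possible next state. A Bellman backup then accumulates $S$ noise terms, so the cost of privacy is quadratic in $S$. Under LDP this cost is the leading term of the regret, and its correct order has been open even for one agent.

| | Regret under $\epsilon$-JDP | Regret under $\epsilon$-LDP |
|---|---|---|
| **Markov games** | | |
| Qiao and Wang (2024) | $\sqrt{H^3SABK}+H^3S^2AB/\epsilon$ | $H^3S^2AB\sqrt K/\epsilon$ |
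| This paper (a) | $\sqrt{H^3SABK}+H^3SAB(1/\epsilon+\min\{H,S\})$ | $H^{5/2}S\sqrt{ABK}/\epsilon$ |
| Lower bound (Theorem 4.3) | | $H^2S\sqrt{(A+B)K}/\epsilon$ |
| **MDPs ($B=1$)** | | |
| Qiao and Wang (2023) | $\sqrt{H^3SAK}+H^3S^2A/\epsilon$ | $H^3S^2A\sqrt K/\epsilon$ |
| Richard (2026) (b) | | $H^2S^2\sqrt{AK}/\epsilon$ |
| This paper | $\sqrt{H^3SAK}+H^3SA(1/\epsilon+\min\{H,S\})$ | $H^2S\sqrt{AK}/\epsilon$ |

*Table 1: Bounds for $\epsilon\le1$, without logarithms. (a) See Remark 2.1 for the class of executed policies. (b) For stationary transitions and a randomizer fixed in advance.*

**Question 1.1.** *Can the cost of privacy be made linear in $S$, and what is the minimax regret under LDP?*

**Our contributions.** We give one algorithm and three Privatizers for it.

- Under JDP, we remove a factor $S$ from the $1/\epsilon$ term and keep the leading term. For $\epsilon\le1$ the bound is never larger than that of DP-Nash-VI, up to logarithms.
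- Under LDP, we gain a factor $S\sqrt{HAB}$ in regret and $HS^2AB$ in the sample complexity of finding a Markov approximate Nash equilibrium. The dependence of the regret on $S$, $K$ and $\epsilon$ is optimal.
- For MDPs under LDP, our upper and lower bounds match in all of $H,S,A,K,\epsilon$.

### 1.1 Related work

Private regret minimization in tabular MDPs was developed by Vietri et al. (2020), Garcelon et al. (2021), Chowdhury and Zhou (2022) and Qiao and Wang (2023). Richard (2026) found the LDP rate $S\sqrt{AK}/\epsilon$ for contextual bandits and left a gap of $HS$ for stationary MDPs. Yang (2026) raised the lower bound in that model to $H^2S\sqrt K/\epsilon$, for two actions and large $S,K$. That model fixes the randomizer in advance. Our randomizers depend on earlier messages, so we do not settle its rate. Luu (2026) showed that the JDP lower bound of Vietri et al. fails with uniform constants, and we make no optimality claim for our JDP privacy term.

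For games, we explore with coarse correlated equilibria of upper and lower estimates, following Xie et al. (2020) and Liu et al. (2021). Our central bonus has the form used by the latter. Monotone value estimates appear in Sidford et al. (2018). Our fallback rule is a trigger strategy (Friedman, 1971).

Several other tools are borrowed. The Central Privatizer applies the binary mechanism (Chan et al., 2011) to a difference sequence, as Fichtenberger et al. (2021) do for graphs. It uses the principle that privacy implies generalization (Dwork et al., 2015), through a posterior argument like those of Jung et al. (2020) and Steinke et al. (2023). The local Privatizers use a Gaussian form of the $\ell_2$ randomizer of Duchi et al. (2013), and Richard's idea of drawing the actions before the episode. The first is a private relative of Delayed Q-learning (Strehl et al., 2006). The second is related to reference functions (Zhang et al., 2020) and truncated variance reduction (Jin et al., 2024). Its main new ingredient is a proof that a reference at accuracy $\delta$ needs only $\widetilde O(1/\delta)$ renewals, while the messages that measure it have squared norm $\widetilde O(\delta)$.

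## 2 Problem Setup

### 2.1 Markov Games and Regret

Every episode starts at a fixed state $s_1$. At step $h\in[H]$ the max-player takes $a_h$ and the min-player takes $b_h$, and both actions are observed. We call $x_h=(h,s_h,a_h,b_h)$ a *cell*. There are $X=HSAB$ cells. The reward $r_h\in[0,1]$ and the state $s_{h+1}$ are drawn from an unknown law that depends on $x_h$.

States carry their step index, and all value functions vanish at step $H+1$. We write
$$Pf(x)=\mathbb E[f(s_{h+1})\mid x_h=x],\qquad \mathcal Tf(x)=\mathbb E[r_h+f(s_{h+1})\mid x_h=x].$$
The Nash value is $V^\star$, and $V^\pi$ is the value of a correlated Markov policy $\pi$.

**Executed policies.** In episode $k$ the agent chooses a correlated Markov policy $\pi^k$ and a Markov *fallback* policy for each player. At each step a pair of actions is drawn from $\pi^k$. A player takes its part of the draw as long as the opponent's actions have matched the draws. After the first mismatch it uses its fallback. Call the resulting policies $\mu^k$ and $\nu^k$. In self-play there is no mismatch, so the trajectory is generated by $\pi^k$.

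**Learning objective: regret.** A best responder knows the past. At each step it may either choose an action independently of the current draw or accept its part of that draw unseen. Let $V^{\dagger,\nu^k}$ and $V^{\mu^k,\dagger}$ be the best-response values, and set
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^{\dagger,\nu^k}(s_1)-V^{\mu^k,\dagger}(s_1)\big].$$
The option to accept only makes the regret larger. Both $V^\star(s_1)$ and $V^{\pi^k}(s_1)$ lie between the two best-response values, so exploration is charged.

**Remark 2.1.** Qiao and Wang (2024) evaluate the gap at the memoryless marginals of $\pi^k$, with no fallback. When $A,B\ge2$ we do not prove our regret bounds for those marginals. The distinction does not affect our PAC bounds, which concern Markov policies. It also disappears for $B=1$, where the regret is the usual $\sum_k(V^\star-V^{\pi^k})(s_1)$.

### 2.2 Differential Privacy in Multi-agent RL

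Each episode belongs to a new pair of users. Their data are the states and rewards they would return for every sequence of actions.

**Definition 2.2 (JDP).** An algorithm is $\epsilon$-JDP if, for every $k$, replacing the $k$-th pair changes the probability of any event about the actions sent to the other pairs by a factor of at most $e^\epsilon$.

**Definition 2.3 (LDP).** Before each episode the agent sends a policy and a randomizer, chosen from earlier messages. It receives only the randomizer's output on the trajectory. The algorithm is $\epsilon$-LDP if, for every randomizer it sends, replacing the trajectory changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

This is the sequentially interactive model of Duchi et al. (2013). Throughout, $\epsilon\in(0,1]$, $\beta\in(0,1)$ and $\iota=\log(30XK/\beta)$. The symbols $\lesssim$, $\asymp$ and $O$ hide universal constants, and $\widetilde O$ also hides powers of $\iota$.

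## 3 Algorithm

Except in Section 4 and Appendix A.4, **rewards are divided by $H$**, so values lie in $[0,1]$. We take $K=2^L-1$, which at most doubles $K$.

A *block* is a set $I=\{j2^\ell,\dots,(j+1)2^\ell-1\}\subseteq[K]$ with $j\ge1$, and $t_I$ is its first element. Two blocks are nested or disjoint. Each $k$ lies in at most $L$ blocks, all with $t_I>k/2$. Each interval of $[K]$ splits into at most $2L$ maximal blocks.

For matrices $\overline Q,\underline Q$, a coarse correlated equilibrium (CCE) is a law $\pi$ on action pairs such that
$$\mathbb E_\pi\overline Q(a,b)\ge\max_{a'}\mathbb E_\pi\overline Q(a',b),\qquad \mathbb E_\pi\underline Q(a,b)\le\min_{b'}\mathbb E_\pi\underline Q(a,b').\tag{1}$$
It always exists and can be found by linear programming.

**Algorithm 1 (DP-Monotone-Nash).** At step $h$, initialize $\overline Q^1=(H-h+1)/H$ and $\underline Q^1=0$. For $k=1,\dots,K$:

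1. At each state $s$, let $\overline V^k(s)$ be the value of the zero-sum matrix game $\overline Q^k(s,\cdot,\cdot)$, and let $\overline\nu^k(s)$ be a minimax strategy of the min-player. Define $\underline V^k(s)$ and a maximin strategy $\underline\mu^k(s)$ from $\underline Q^k$ in the same way.
2. Let $\pi^k(s)$ be a CCE of the two matrices. Execute $\pi^k$ with fallbacks $(\underline\mu^k,\overline\nu^k)$.
3. Receive proposals $\overline q^k,\underline q^k$ from the Privatizer. Set $\overline Q^{k+1}=\min\{\overline Q^k,\overline q^k\}$ and $\underline Q^{k+1}=\max\{\underline Q^k,\underline q^k\}$, clipped to $[0,(H-h+1)/H]$. Entries with no proposal are unchanged.

Return $(\mu^{\rm out},\nu^{\rm out})=(\underline\mu^K,\overline\nu^K)$.

For any data, $\overline V^k$ is nonincreasing in $k$ and $\underline V^k$ is nondecreasing. By (1),
$$\mathbb E_{\pi^k}\overline Q^k(s,\cdot,\cdot)\ge\overline V^k(s),\qquad \mathbb E_{\pi^k}\underline Q^k(s,\cdot,\cdot)\le\underline V^k(s).\tag{2}$$

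**Definition 3.1.** Round $k$ is *valid* if $\overline u^k=\overline Q^k-\mathcal T\overline V^k$ and $\underline u^k=\mathcal T\underline V^k-\underline Q^k$ are nonnegative at every cell. We put $w^k=\overline Q^k-\underline Q^k$ and $W^k=\overline V^k-\underline V^k$. The *slack* is $u^k=\overline u^k+\underline u^k=w^k-PW^k$.

Round 1 is valid. By monotonicity, validity passes from round $k$ to round $k+1$ whenever
$$\overline q^k\ge\mathcal T\overline V^k,\qquad \underline q^k\le\mathcal T\underline V^k.\tag{3}$$

Let $\mathcal F_h$ be generated by the current trajectory up to $s_h$. A *truncation rule* is a sequence of indicators $1=\chi_1\ge\dots\ge\chi_H$ with $\chi_h$ measurable in $\mathcal F_h$. Given such a rule, define
$$G^k=\mathbb E_{\pi^k}\sum_h\chi_hu^k(x_h)+\mathbb P_{\pi^k}(\chi_H=0).$$

**Lemma 3.2.** *In a valid round, for every truncation rule:*

1. $\underline V^k\le V^{\underline\mu^k,\dagger}\le V^\star\le V^{\dagger,\overline\nu^k}\le\overline V^k$.
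2. $W^k(s_1)\le G^k$, *and* $\mathbb E_{\pi^k}[\chi_hw^k(x_h)]\le G^k$ *for every $h$.*
3. $V^{\dagger,\nu^k}(s_1)-V^{\mu^k,\dagger}(s_1)\le3G^k$.

A Privatizer therefore has to maintain (3) and keep the slack small along the executed trajectories.

## 4 Main results

**Theorem 4.1.** *With the Privatizers of Section 5, Algorithm 1 has the following guarantees. Each regret bound holds with probability at least $1-\beta$.*

*(i) With the Central Privatizer it is $\epsilon$-JDP, and*
$$\mathrm{Regret}(K)\le\widetilde O\Big(\sqrt{H^3SABK}+\frac{H^3SAB}{\epsilon}+H^3SAB\min\{H,S\}\Big).$$

*(ii) With the Local Privatizer it is $\epsilon$-LDP, and*
$$\mathrm{Regret}(K)\le\widetilde O\big(H^{5/2}S\sqrt{ABK}/\epsilon\big).$$

*(iii) If $B=1$, with the Multiscale Privatizer it is $\epsilon$-LDP, and*
$$\mathrm{Regret}(K)\le\widetilde O\big(H^2S\sqrt{AK}/\epsilon\big).$$

The last term in (i) replaces the term $H^3S^2AB$ that the analysis of DP-Nash-VI incurs even without privacy.

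**Theorem 4.2 (PAC guarantee).** *With probability at least $1-\beta$, the Markov output policies satisfy $V^{\dagger,\nu^{\rm out}}(s_1)-V^{\mu^{\rm out},\dagger}(s_1)\le\alpha$ once*
$$K\ge\widetilde\Omega\Big(\frac{H^3SAB}{\alpha^2}+\frac{H^3SAB(1/\epsilon+\min\{H,S\})}{\alpha}\Big)$$
*in case (i), and once $K\ge\widetilde\Omega\big(H^5S^2AB/(\epsilon\alpha)^2\big)$ in case (ii).*

For the same task, the privacy terms of Qiao and Wang (2024) are $H^3S^2AB/(\epsilon\alpha)$ and $H^6S^4A^2B^2/(\epsilon\alpha)^2$.

**Theorem 4.3.** *Let $H\ge3$, $S\ge4$ and $\max\{A,B\}\ge2$. For every $\epsilon$-LDP algorithm there is a Markov game with known deterministic rewards on which*
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\min\big\{HK,\;H^2S\sqrt{(A+B)K}/\epsilon\big\}.$$
*This also holds for the regret of memoryless marginals.*

The proof places Richard's (2026) contextual bandit in the waiting construction of Domingues et al. (2021). Since regret never exceeds $HK$, the minimax regret for MDPs is $\widetilde\Theta(\min\{HK,H^2S\sqrt{AK}/\epsilon\})$.

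## 5 Privatizers for JDP and LDP

Below, $C,C_0,C_1$ are sufficiently large universal constants.

### 5.1 Central Privatizer for Joint DP

Let $\gamma=1/(C_0H)$. Put $\epsilon_0=\epsilon$ if $S\le H$, and $\epsilon_0=\min\{\epsilon,\gamma/4\}$ otherwise. Set
$$E=C\big(HL^2\iota/\epsilon_0+\min\{H,S\}\iota/\gamma\big)=\widetilde O\big(H/\epsilon+H\min\{H,S\}\big).$$
For an outcome $(r,s')$, let $\overline Z^k=r+\overline V^k(s')$ and $\underline Z^k=r+\underline V^k(s')$.

**(1)** For each cell $x$ at step $h$ and each $f^k\in\{1,\overline Z^k,\underline Z^k,(\overline Z^k)^2\}$, evaluate the current function on all data so far:
$$\Sigma_f^k(x)=\sum_{i\le k}\mathbf 1\{x_h^i=x\}\,f^k(r_h^i,s_{h+1}^i).$$
When a block $I$ ends, release $\sum_{k\in I}(\Sigma_f^k-\Sigma_f^{k-1})(x)+\mathrm{Lap}(16HL/\epsilon_0)$. Adding at most $2L$ releases gives a noisy $\Sigma_f^k(x)$.

**(2)** Let $\widetilde N$ be the noisy sum for $f=1$. If $\widetilde N\le2E$, make no proposal. Otherwise divide the other three noisy sums by $\widetilde N$ to get $\overline z,\underline z,z_2$, and put $\widetilde v=(z_2-\overline z^2)_+$. Propose $\overline q^k=\overline z+\mathsf b$ and $\underline q^k=\underline z-\mathsf b$, where
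$$\mathsf b=C_1\Big(\sqrt{\widetilde v\iota/\widetilde N}+\gamma(\overline z-\underline z)_++E/\widetilde N\Big).$$

**Lemma 5.1.** *The resulting algorithm is $\epsilon$-JDP. With probability at least $1-\beta$, all rounds are valid and, for $\chi\equiv1$, $\sum_kG^k\le\widetilde O(\sqrt{XK}+XE)$.*

### 5.2 Local Privatizer for Local DP

**The randomizer.** Given a radius $\rho\ge1$, project the vector $y$ onto the Euclidean ball of that radius. Draw a standard Gaussian vector $g$, and then a sign $\zeta$ with
$$\mathbb E[\zeta\mid g]=\tanh(\epsilon/2)\,\frac{\|y\|}{\rho}\,\mathrm{sign}\langle g,y\rangle .$$
Output $\widetilde y=\rho\sqrt{\pi/2}\,\zeta g/\tanh(\epsilon/2)$.

Given $g$, each sign has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these numbers is $e^\epsilon$, so the randomizer is $\epsilon$-LDP. By rotation invariance, $\widetilde y$ is unbiased for the projected vector. Since $|\widetilde y_i|\lesssim\rho|g_i|/\epsilon$, each centered coordinate is $O(\rho/\epsilon)$-sub-Gaussian. We put $\sigma=C\rho\sqrt\iota/\epsilon$.

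**The schedule.** Before episode $k$, the agent makes the draw from $\pi^k$ at every state and step. This does not change the law of the trajectory. The $HS$ selected cells are *scheduled*, and the agent reads only their coordinates of $\widetilde y$. If $n(x,I)$ is the number of episodes in $I$ that schedule $x$, then
$$\textstyle\sum_xn(x,[K])=HSK.\tag{4}$$

**(1)** Let $\eta^k=(w^k+1/K)/(8H)$. The users compute
$$\overline y_h=(\overline Q^k-\eta^k)(x_h)-r_h-\overline V^k(s_{h+1}),\qquad \underline y_h=r_h+\underline V^k(s_{h+1})-(\underline Q^k+\eta^k)(x_h),$$
and $\chi_h=\mathbf 1\{\sum_{j<h}(\overline y_j^2+\underline y_j^2)\le60L\}$. Their vector has the entries $\chi_h(\overline y_h,\underline y_h)$ at cell $x_h$ and zeros elsewhere. Entries are at most 2 in absolute value, so the squared norm is at most $\rho^2=68L$. They send the randomized vector.

**(2)** A *phase* of $x$ is a maximal run of episodes in which $\overline Q(x)$ and $\underline Q(x)$ are constant. Suppose $x$ has been scheduled $n$ times in its current phase. If the reported $\overline y$-entries of this phase sum to more than $\sigma\sqrt n$, propose $\overline q^k=\overline Q^k-\eta^k$ at $x$. If the $\underline y$-entries do, propose $\underline q^k=\underline Q^k+\eta^k$.

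**Lemma 5.2.** *With probability at least $1-\beta$, all rounds are valid and $\sum_kG^k\le\widetilde O(H^{3/2}S\sqrt{ABK}/\epsilon)$.*

### 5.3 Multiscale Privatizer for Local DP in MDPs

Let $B=1$. We update only the upper tables and write them as $Q^k,V^k$. We take $\pi^k$ deterministic and greedy, which satisfies (1). Put $m=\lceil\log_2(2HK)\rceil$ and $\delta_j=2^{-j}$ for $0\le j\le m$.

A *task* $\theta$ has a block $I$ during which it is *live*, a range $\delta$, and a statistic $Y_\theta$ of one transition $(s,r,s')$. There are two kinds.

- Each maximal block $I$ of $[K]$ has a *root task*, with $\delta=1$ and $Y_\theta=V^{t_I}(s)-r-V^{t_I}(s')$.
- For blocks $I\subseteq I'$ and $0\le j<m$, the task $(I',I,j)$ is live during $I$. It has $\delta=\delta_j$ and $Y_\theta=F(s')-F(s)$, where $F=\min\{\delta_j,V^{t_{I'}}-V^{t_I}\}$.

In both cases $|Y_\theta|\le\delta$. Let $\Delta_\theta(x)$ be the mean of $Y_\theta$ at cell $x$. At most $M=1+L^2m$ tasks are live at once.

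**(1) Messages.** Each cell has a public *weight* $\lambda^k(x)\in\{\delta_0,\dots,\delta_m\}$, defined in step (3). At each visited cell, the user enters $\sqrt{\lambda^k(x_h)}$ in a count coordinate and $Y_\theta/\sqrt\delta$ in the coordinate of each live task. All other entries are zero. The vector is randomized with $\rho^2=30M\lceil\log_2(10K/\beta)\rceil$.

**(2) Confidence sets.** Fix a cell $x$, a task $\theta$ live at $k$, and a weight $\lambda$. Consider the episodes before $k$ in which $\theta$ was live and $x$ was scheduled with weight $\lambda$. Let $n_\lambda$ be their number. Over these episodes, let $\widetilde Z_\lambda$ be $\sqrt\delta$ times the sum of the reported task coordinates, and let $\widetilde N_\lambda$ be $\lambda^{-1/2}$ times the sum of the reported count coordinates. Define
$$\mathcal C_\theta^k(x)=\Big\{z\in[-\delta,\delta]:\ |\widetilde Z_\lambda-z\widetilde N_\lambda|\le\sigma\sqrt{n_\lambda}\big(\sqrt\delta+|z|/\sqrt\lambda\big)\text{ for all }\lambda\Big\}.$$
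This is Fieller's classical form of confidence set for a ratio. An empty set is replaced by $\{0\}$.

**(3) Weights.** Let $\lambda^k(x)$ be the smallest $\delta_j$ that is at least $\mathrm{dist}(0,\mathcal C_\theta^k(x))$ for every live $\theta$.

**(4) Proposals.** A *chain* is a sequence of blocks $I_0\supseteq\dots\supseteq I_m\ni k$ with $I_0$ maximal. Its $m+1$ tasks are the root task of $I_0$ and the tasks $(I_j,I_{j+1},j)$. Write $t_j=t_{I_j}$, and let $F_j$ be the function $F$ of the task $(I_j,I_{j+1},j)$. At a cell $x$ with state $s$, propose
$$\overline q^k(x)=\min_{\text{chains}}\Big[V^{t_0}(s)-\sum_{j<m}F_j(s)-\sum_{\theta\in\text{chain}}\min\mathcal C_\theta^k(x)\Big].$$

**Lemma 5.3.** *With probability at least $1-\beta$, all rounds are valid and $\sum_k(V^k-V^{\pi^k})(s_1)\le\widetilde O(HS\sqrt{AK}/\epsilon)$.*

### 5.4 Some discussions

All three Privatizers run in polynomial time. In particular, the minimum over chains is a shortest-path problem.

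The multiscale analysis needs every past upper value, plus the accumulated reward, to be a supermartingale under the current policy. This holds in an MDP. It can fail in a game once the min-player changes strategy, which is why Theorem 4.1(ii) has an extra $\sqrt H$.

## 6 Proof overview

**Step (1): from slack to regret.** A deviating player can profit from the opponent's exploration only before the first mismatch. Such histories are at least as likely in self-play, so the profit is bounded by the slack seen in self-play.

**Step (2): central privacy.** A stored transition enters up to $K$ backups. By monotonicity, its contributions have bounded total variation, so all these backups cost about as much privacy as one counter. Privacy also prevents the values from overfitting the stored transitions.

**Step (3): local privacy.** The temporal-difference errors of a whole trajectory have squared norm $\widetilde O(1)$. A phase with $n$ scheduled episodes then costs $\widetilde O(\sqrt n/\epsilon)$, and each cell has $\widetilde O(H)$ phases.

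**Step (4): the last $\sqrt H$.** A task of range $\delta$ costs $\widetilde O(\sqrt{\delta n}/\epsilon)$, and each cell needs only $\widetilde O(1/\delta)$ such tasks. The two factors of $\delta$ cancel. The loss from truncating at $\delta$ is a small multiple of a Jensen gap, and these gaps telescope to the regret itself.

## 7 Conclusion

Privatizing backups of monotone values makes the cost of privacy linear in the number of states, and gives the minimax regret of MDPs under sequentially interactive LDP. For games under LDP, a factor $\sqrt{H\min\{A,B\}}$ remains between our bounds. It is also open whether the regret bounds for games can be attained by memoryless marginals.

## Appendix A. Proof of main theorems

### A.1 Concentration and variance

"With high probability" means with probability at least $1-\beta/10$, simultaneously over polynomially many (in $XK$) instances. Each proof uses fewer than ten such events. The following standard bounds hold in this sense.

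- **(F1), Azuma.** A sum of $n$ conditionally $c$-sub-Gaussian martingale differences is $O(c\sqrt{n\iota})$ in absolute value. This covers the first $n$ episodes selected by any rule that decides before each episode is run.
- **(F2), Freedman.** For adapted $Y_i\in[0,1]$ with conditional means $p_i$, and fixed $c\in(0,1]$, we have $|\sum_i(Y_i-p_i)|\le c\sum_ip_i+O(\iota/c)$.
- **(F3), Bernstein and Maurer–Pontil (2009, Theorem 10).** For $n$ i.i.d. variables in $[0,1]$ with variance $v$, the empirical mean has error $O(\sqrt{v\iota/n}+\iota/n)$. The empirical standard deviation has error $O(\sqrt{\iota/n})$.

The next lemma is a discrete form of Khas'minskii's lemma.

**Lemma A.1.** *Let $c_h\in[0,D]$ be $\mathcal F_{h+1}$-measurable, with $\mathbb E[\sum_{i\ge h}c_i\mid\mathcal F_h]\le D$ for all $h$. Then $\mathbb P(\sum_hc_h\ge3Dj)\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* Cut the episode into stretches, each ending when its sum first reaches $2D$. Every stretch has sum below $3D$, so the event requires $j$ completed stretches. By Markov's inequality, each is completed with conditional probability at most $1/2$. ∎

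**Lemma A.2.** *In a valid round, let $\overline\xi_h=r_h+\overline V^k(s_{h+1})-\mathcal T\overline V^k(x_h)$, and define $\underline\xi_h$ likewise. Under $\pi^k$, for every truncation rule and every $h$,*
$$\mathbb E\Big[\sum_{i\ge h}\chi_i(\overline\xi_i^2+\underline\xi_i^2)\,\Big|\,\mathcal F_h\Big]\le2+2\,\mathbb E\Big[\sum_{i\ge h}\chi_iu^k(x_i)\,\Big|\,\mathcal F_h\Big].$$

*Proof.* Let $J_i=\sum_{j<i}r_j+\overline V^k(s_i)\in[0,1]$ and $J_i'=\mathbb E[J_{i+1}\mid\mathcal F_i,x_i]$. By (2), $\mathbb E[J_i'-J_i\mid\mathcal F_i]\ge-\mathbb E[\overline u^k(x_i)\mid\mathcal F_i]$. We have $J_{i+1}=J_i'+\overline\xi_i$ and $(J_i')^2\ge J_i^2+2J_i(J_i'-J_i)$. Hence
$$\mathbb E[J_{i+1}^2-J_i^2\mid\mathcal F_i]\ge\mathbb E[\overline\xi_i^2-2\overline u^k(x_i)\mid\mathcal F_i].$$
Multiply by $\chi_i$ and sum over $i\ge h$. The left side telescopes to at most 1. Repeat with $1-\sum_{j<i}r_j-\underline V^k(s_i)$ in place of $J_i$, and add the two bounds. ∎

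### A.2 Proof of Lemma 3.2

We drop the index $k$.

**Part 1.** Validity gives $\max_a\mathbb E_{b\sim\overline\nu}\mathcal T\overline V(s,a,b)\le\overline V(s)$. Backward induction yields $V^{\dagger,\overline\nu}\le\overline V$, and the lower side is symmetric. In particular $0\le W\le1$ and $0\le u\le w\le1$.

**Part 2.** Let $\overline g=\mathbb E_\pi\overline Q-\overline V$ and $\underline g=\underline V-\mathbb E_\pi\underline Q$, which are nonnegative by (2). Put $g=\overline g+\underline g$ and $\chi_{H+1}=\chi_H$. Under $\pi$,
$$\mathbb E[\chi_h(W+g)(s_h)]=\mathbb E[\chi_hw(x_h)]\le\mathbb E\big[\chi_hu(x_h)+\chi_{h+1}W(s_{h+1})+\chi_h-\chi_{h+1}\big].$$
Summing from $h$ to $H$ gives
$$\mathbb E[\chi_hW(s_h)]+\sum_{i\ge h}\mathbb E[\chi_ig(s_i)]\le G.\tag{5}$$
Both claims follow.

**Part 3.** Fix a responder to $\nu^k$, and let $o_h$ indicate that no mismatch occurred before step $h$. A pair $(a,b)$ is played without a mismatch only if it was drawn. By induction on $h$, every nonnegative function $f$ of the trajectory up to $s_h$ therefore satisfies
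$$\mathbb E_{\rm resp}[o_hf]\le\mathbb E_\pi f.\tag{6}$$

If $o_h=1$, validity and (1) bound the conditional mean of $r_h+\overline V(s_{h+1})$ by $\mathbb E_\pi\overline Q=(\overline V+\overline g)(s_h)$. This holds whether or not the responder accepts the draw. If $o_h=0$, the opponent plays $\overline\nu$ and the bound is $\overline V(s_h)$.

Stop at the first step with $o_h=1$ and $\chi_h=0$. Applying (6) to $f=\chi_{h-1}-\chi_h$ and summing shows that such a step exists with probability at most $p=\mathbb P_\pi(\chi_H=0)$. The reward from that step on is at most 1. Optional stopping and (6) give
$$V^{\dagger,\nu^k}(s_1)\le\overline V(s_1)+\sum_h\mathbb E_\pi[\chi_h\overline g(s_h)]+p.$$
Combine this with the symmetric bound for $\mu^k$. By (5) with $h=1$, the gap is at most $G+2p\le3G$. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Privacy follows from Lemma 5.1 and the randomizer of Section 5.2. Parts (i) and (ii) follow from Lemma 3.2(3) and Lemmas 5.1 and 5.2. Part (iii) follows from $V^\star\le V^k$ and Lemma 5.3. In each case we multiply by $H$ to undo the normalization.

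By Lemma 3.2 and monotonicity, the normalized gap of the output is at most $W^K(s_1)\le K^{-1}\sum_kG^k$. Requiring this to be at most $\alpha/H$ gives Theorem 4.2. ∎

### A.4 Proof of Theorem 4.3

Assume $A\ge B$ and make the min-player's action irrelevant. If $B>A$, exchange the players and reverse the sign of the bias below.

Let $H_0=\lfloor H/3\rfloor$. The states are a waiting state $s_1$, two absorbing states called good and bad, and $S-3$ decision states. At step $h\le H_0$, the waiting state moves to a uniform decision state with probability $1/(H_0-h+1)$. The *context* $c$, which consists of the arrival step and the decision state, is then uniform on $d=H_0(S-3)\asymp HS$ values.

In context $c$, action $a$ leads to the good state with probability $1/2+\Delta\mathbf 1\{a=a_c\}$, and otherwise to the bad state. The reward is 1 in the good state at steps $h\ge H_0+2$, and 0 elsewhere. There are at least $H/3$ such steps. Draw the $a_c$ independently and uniformly, and take
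$$\Delta=\tfrac1{10}\min\{1,\,d\sqrt{A/K}/\epsilon\}.$$

Let $p_c^k(a)$ be the probability that $a$ would be played in context $c$, given the agent's view at the start of episode $k$. Put $f_c(a)=K^{-1}\sum_kp_c^k(a)$. Under either notion of regret, episode $k$ contributes at least $(V^\star-V^{\pi^k})(s_1)$. Thus
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{HK\Delta}{3d}\sum_c\big(1-\mathbb Ef_c(a_c)\big).$$

Fix $c$ and the other hidden actions. Let $\mathbb P_a$ be the law of the agent's view when $a_c=a$, and let $\mathbb P_0$ be its law when context $c$ has no bias. Given the view, the two trajectory laws in episode $k$ have total variation distance $\Delta p_c^k(a)/d$.

Theorem 1 of Duchi et al. (2013) states that an $\epsilon$-LDP channel maps laws at total variation distance $\tau$ to laws at KL divergence at most $4(e^\epsilon-1)^2\tau^2$. For $\epsilon\le1$ this is at most $12\epsilon^2\tau^2$. The chain rule gives
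$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le12\epsilon^2\Delta^2K\,\mathbb E_0f_c(a)/d^2.$$
Since $\sum_af_c(a)=1$, the inequalities of Pinsker and Jensen give
$$\frac1A\sum_a\mathbb E_af_c(a)\le\frac1A+\sqrt{\frac{6\epsilon^2\Delta^2K}{Ad^2}}\le\frac34.$$
The average regret over the hidden actions is therefore at least $HK\Delta/12$. ∎

## Appendix B. Missing proofs in Section 5

### B.1 Proof of Lemma 5.1

**Privacy.** Let $\Pi$ be the list of all releases, and fix its value. This fixes all tables, policies and functions $f^k$. For trajectories $\tau=(\tau_1,\dots,\tau_K)$, let $q(\Pi\mid\tau)$ be the product of the Laplace densities of the releases.

For a fixed outcome, $f^k$ lies in $[0,1]$ and is monotone in $k$. One transition therefore contributes at most 2 in $\ell_1$ norm to the sequence $(\Sigma_f^k-\Sigma_f^{k-1})_k$. There are four statistics, $H$ transitions per trajectory, and at most $L$ blocks per increment. Replacing one trajectory thus moves the vector of block sums by at most $16HL$ in $\ell_1$ norm. Hence
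$$q(\Pi\mid\tau)\le e^{\epsilon_0}q(\Pi\mid\tau')\quad\text{if $\tau$ and $\tau'$ differ in one trajectory.}\tag{7}$$

Now fix the coins used to draw actions. Each trajectory is then a function of $\Pi$ and of its own pair of users, so (7) shows that $\Pi$ is $\epsilon_0$-DP. The actions sent to the other pairs depend only on $\Pi$ and their own data. This proves JDP, as in the billboard lemma of Hsu et al. (2014).

**Generalization.** Fix $x$ and $k$. Let $N\ge1$ be the number of visits to $x$ through episode $k$, and let hats denote empirical quantities over these visits. We claim that, with high probability, both $D=(\overline V^k-V^\star)_+$ and $D=(V^\star-\underline V^k)_+$ satisfy
$$|\widehat PD-PD|\le\gamma PD+O(E/N).\tag{8}$$

If $S\le H$, apply (F2) with $c=\gamma$ to the indicator of each next state, and sum with weights $D(s')$. The additive error is $O(S\iota/(\gamma N))=O(E/N)$.

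If $S>H$, condition on $\Pi$, which fixes $D$. The conditional law of $\tau$ is proportional to $q(\Pi\mid\tau)\prod_i\mathbb P_{\pi^i}(d\tau_i)$. Condition further on all trajectories except $\tau_i$, and on $\tau_i$ up to $x_h^i$. By (7), the law of $s_{h+1}^i$ is then within a factor $e^{\pm\epsilon_0}$ of the true transition law. This remains true after averaging over the later trajectories.

Thus, given $\Pi$, the earlier trajectories, and $\tau_i$ up to $x_h^i$, the variable $\mathbf 1\{x_h^i=x\}D(s_{h+1}^i)$ has mean within a factor $e^{\pm\epsilon_0}$ of $\mathbf 1\{x_h^i=x\}PD$. Since $\epsilon_0\le\gamma/4$, applying (F2) in this filtration with $c=\gamma/4$ proves (8).

**Validity.** In the rest of the proof, hidden constants do not depend on $C_0$. With high probability every noisy sum has error at most $E$. Also with high probability, (F3) holds at every cell and sample size for $Z^\star=r+V^\star(s')$. Let $v^\star$ be the variance of $Z^\star$ at $x$.

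Suppose round $k$ is valid and $\widetilde N>2E$. Then $N\asymp\widetilde N$. Put $\vartheta=E/N$, and note that $\iota/N\le\gamma\vartheta$. The numbers $\overline z,\underline z,\widetilde v$ are within $O(\vartheta)$ of their noiseless empirical versions. By (8) and $\gamma\le1/2$,
$$(\overline z-\underline z)_++\vartheta\asymp\widehat PW^k+\vartheta\asymp PW^k+\vartheta.$$

Since $0\le\overline Z^k-Z^\star\le W^k(s')\le1$, the empirical standard deviations of $\overline Z^k$ and $Z^\star$ differ by at most $(\widehat PW^k)^{1/2}$. With (F3), this gives
$$\big|\sqrt{\widetilde v}-\sqrt{v^\star}\big|\sqrt{\iota/N}\lesssim\sqrt{(PW^k+\vartheta)\gamma\vartheta}\lesssim\gamma PW^k+\vartheta.$$
Consequently
$$\mathsf b/C_1\asymp\mathsf b^\star:=\sqrt{v^\star\iota/N}+\gamma PW^k+E/N.$$

Split each of $\overline Z^k,\underline Z^k$ into $Z^\star$ and a remainder. Then (F3) and (8) give $|\overline z-\mathcal T\overline V^k|+|\underline z-\mathcal T\underline V^k|\lesssim\mathsf b^\star$. For large $C_1$ this implies (3), so all rounds are valid by induction. It also implies
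$$w^{k+1}\le PW^k+O(\mathsf b^\star).\tag{9}$$
If $\widetilde N\le2E$, then $N\le3E$, and (9) holds trivially with $N$ replaced by $\max\{N,1\}$.

**Summation.** Let $N^k$ be the larger of 1 and the number of visits before episode $k$. Let $v^k$ be the variance of $\overline Z^k$, and put $W^0=W^1$. We have $\sqrt{v^\star}\le\sqrt{v^k}+\sqrt{PW^k}$. So (9) and the AM–GM inequality yield
$$u^k\lesssim P(W^{k-1}-W^k)+\gamma PW^k+\sqrt{v^k\iota/N^k}+E/N^k,$$
which is trivial for $k=1$.

Let $d^k(x)$ be the probability that $\pi^k$ visits $x$. We use four bounds.

- By monotonicity, $\sum_{k,x}d^kP(W^{k-1}-W^k)\le HS$.
- By Lemma 3.2(2) and $PW^k\le w^k$, we have $\sum_xd^kPW^k\le HG^k$.
- By Lemma A.2, $\sum_xd^kv^k\le2+2G^k$.
- By (F2) with $c=1/2$ and the harmonic sum, $\sum_kd^k(x)/N^k(x)\lesssim\iota$ for each $x$.

With $G=\sum_kG^k$, Cauchy–Schwarz gives
$$G\lesssim HS+\gamma HG+\iota\sqrt{X(K+G)}+XE\iota.$$
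For large $C_0$ the term $\gamma HG$ is absorbed by the left side. Solving, we get $G\lesssim\iota\sqrt{XK}+XE\iota$. ∎

### B.2 Proof of Lemma 5.2

**Validity.** Condition on the past and on the schedule of episode $i$. The two reported entries at a scheduled cell $x$ have means $d^i(x)(\overline u^i-\eta^i)(x)$ and $d^i(x)(\underline u^i-\eta^i)(x)$. Here $d^i(x)$ is the conditional probability that $x_h=x$ and $\chi_h=1$. By (F1), with high probability, every sum of an entry over $n$ consecutive scheduled episodes is within $\sigma\sqrt n$ of the sum of its means.

Suppose the upper test fires after episode $k$. Then $\overline u^i(x)>\eta^i(x)$ for some $i\le k$ in the same phase. Since $\overline Q(x)$ and $\eta(x)$ are constant in a phase,
$$\overline q^k(x)>\mathcal T\overline V^i(x)\ge\mathcal T\overline V^k(x).$$
The lower test is symmetric. Thus (3) holds and all rounds are valid.

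**Cost of the phases.** Each update multiplies $w(x)+1/K\in[1/K,2]$ by at most $1-1/(8H)$. A cell therefore has $O(HL)$ phases.

Consider a phase with $n\ge1$ scheduled episodes. Neither test fired before the last of them, so the means of each entry sum to at most $2\sigma\sqrt n+2\le4\sigma\sqrt n$. Sum over all $O(XHL)$ phases, using Cauchy–Schwarz and (4). Then remove the conditioning on the schedules by (F1), noting that each episode contributes $O(H)$ in absolute value. We obtain
$$\sum_k\mathbb E_{\pi^k}\sum_h\chi_h(u^k-2\eta^k)(x_h)\lesssim\sigma\sqrt{XHL\cdot HSK}+H\sqrt{K\iota}.\tag{10}$$

**Probability of truncation.** Fix $k$ and let $U^k=\mathbb E_{\pi^k}\sum_h\chi_hu^k(x_h)$. Consider the auxiliary rule $\chi_h'=\mathbf 1\{\sum_{j<h}u^k(x_j)<1\}$, which satisfies $\sum_h\chi_h'u^k(x_h)\le2$. Lemma A.2 and Lemma A.1 with $D=6$ show that
$$\sum_h\chi_h'(\overline\xi_h^2+\underline\xi_h^2)<18L$$
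except with probability $2^{-L}\le1/K$.

Suppose this holds and also $\sum_h\chi_hu^k(x_h)<1$. Then $\chi\le\chi'$. We have $\overline y_h=\overline u^k-\eta^k-\overline\xi_h$ and $\underline y_h=\underline u^k-\eta^k+\underline\xi_h$, with $\eta^k\le1/(4H)$. Therefore
$$\sum_h\chi_h(\overline y_h^2+\underline y_h^2)\le3(1+1+18L)\le60L,$$
which forces $\chi_H=1$. Markov's inequality now gives $\mathbb P(\chi_H=0)\le U^k+1/K$, and so $G^k\le2U^k+1/K$.

**Conclusion.** By Lemma 3.2(2),
$$\mathbb E_{\pi^k}\sum_h2\chi_h\eta^k(x_h)\le\tfrac14(G^k+1/K)\le\tfrac12(U^k+1/K).$$
The left side of (10) is thus at least $\frac12\sum_kU^k-\frac12$. As $\sigma=\widetilde O(1/\epsilon)$, we get $\sum_kG^k\le\widetilde O(H^{3/2}S\sqrt{ABK}/\epsilon)$. ∎

### B.3 Proof of Lemma 5.3

For a cell $x$ with state $s$, put $e^t(x)=V^t(s)-\mathcal TV^t(x)$. If round $t$ is valid, then $e^t\ge0$ at every cell, because $V^t(s)=\max_aQ^t(s,a)$. For every Markov policy $\pi$,
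$$\mathbb E_\pi\Big[\sum_{i\ge h}e^t(x_i)\,\Big|\,\mathcal F_h\Big]=(V^t-V^\pi)(s_h)\le1.\tag{11}$$
We must bound $R=\sum_kR^k$, where $R^k=(V^k-V^{\pi^k})(s_1)$.

For a chain at time $k$, let $\mathsf B$ be its proposal computed with the true means:
$$\mathsf B=V^{t_0}(s)-\sum_{j<m}F_j(s)-\sum_{\theta\in\text{chain}}\Delta_\theta=\mathcal TV^{t_0}-\sum_{j<m}PF_j.$$
Telescoping gives
$$\mathsf B-\mathcal TV^k=\sum_{j=1}^{m-1}P(V^{t_j}-V^{t_{j+1}}-\delta_j)_++P(V^{t_m}-V^k)\ge0.\tag{12}$$
Here the positive part is taken before applying $P$, and the term $j=0$ vanishes because $\delta_0=1$. Also $V^{t_0}(s)-\sum_jF_j(s)\ge V^{t_m}(s)\ge Q^k(x)$, so
$$Q^k(x)\le\mathsf B+\sum_{\theta\in\text{chain}}|\Delta_\theta|.\tag{13}$$

**Step 1: messages fit in the ball.** Call round $k$ *good* if rounds $1,\dots,k$ are valid and $\Delta_\theta(x)\in\mathcal C_\theta^k(x)$ for all cells and live tasks. This is determined before episode $k$. We claim that in a good round, for each live task and each $h$,
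$$\mathbb E\Big[\sum_{i\ge h}Y_{\theta,i}^2/\delta\,\Big|\,\mathcal F_h\Big]\le3,\qquad \mathbb E\Big[\sum_{i\ge h}|\Delta_\theta(x_i)|\,\Big|\,\mathcal F_h\Big]\le3,\tag{14}$$
where $Y_{\theta,i}$ is the statistic at step $i$.

For a root task, let $t=t_I$ and $J_i=\sum_{j<i}r_j+V^t(s_i)\in[0,1]$. Then $\Delta_\theta=e^t$ and $Y_{\theta,i}^2=J_{i+1}^2-J_i^2+2J_iY_{\theta,i}$. Both bounds follow from (11).

For a task $(I',I,j)$, let $t=t_I$ and $t'=t_{I'}$. If $F(s)=\delta$, then $\Delta_\theta\le0$. Otherwise $F(s)=(V^{t'}-V^t)(s)$, and $\Delta_\theta\le e^t-e^{t'}$. In both cases $\Delta_\theta\le e^t$. Now
$$Y_{\theta,i}^2=(\delta-F(s_{i+1}))^2-(\delta-F(s_i))^2+2(\delta-F(s_i))Y_{\theta,i}.$$
By (11), the expected sum over $i\ge h$ is at most $\delta^2+2\delta\le3\delta$. Moreover $|\Delta_\theta|\le2e^t-\Delta_\theta$, and the expected sum of $-\Delta_\theta(x_i)$ is $F(s_h)\le1$. This proves (14).

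In a good round, $\lambda^k(x)\le\delta_m+2\sum_\theta|\Delta_\theta(x)|$. Each step adds at most $1+M$ to the squared norm of the user's vector. By (14), the expected remaining contribution is always at most $1+6M+3M\le10M$. Lemma A.1 shows that the projection changes the vector with probability at most $\beta/(10K)$. So, with high probability, it changes no vector in any good round.

**Step 2: all rounds are good.** Let $N_\lambda$ be the number of actual visits to $x$ among the $n_\lambda$ episodes in the definition of $\mathcal C_\theta^k(x)$. Apply (F1) to the randomization errors, and to the bounded martingale differences $\mathbf 1\{x_h=x\}(Y_\theta-\Delta_\theta)/\sqrt\delta$. With high probability, as long as no vector has been changed by projection,
$$|\widetilde Z_\lambda-N_\lambda\Delta_\theta|\le\sigma\sqrt{\delta n_\lambda},\qquad|\widetilde N_\lambda-N_\lambda|\le\sigma\sqrt{n_\lambda/\lambda}.\tag{15}$$
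These inequalities imply $\Delta_\theta\in\mathcal C_\theta^k$. Then every chain proposes at least its $\mathsf B$, so (12) gives (3). By induction and Step 1, all rounds are good and (15) always holds.

**Step 3: accuracy of a chain.** Fix $k$, $x$ and a chain, and let $\lambda=\lambda^k(x)$. For each task of the chain put
$$\omega_\theta=\min\{\delta,\ \sigma\sqrt{\delta n_\lambda}/N_\lambda\},$$
with $\omega_\theta=\delta$ if $N_\lambda=0$. Let $\Omega=\sum_{\theta\in\text{chain}}\omega_\theta$. We claim that
$$Q^{k+1}(x)\le\mathsf B+12m\,\Omega.\tag{16}$$

Every $z\in\mathcal C_\theta^k(x)$ satisfies
$$|z-\Delta_\theta|\le2\omega_\theta\big(1+|z|/\sqrt{\lambda\delta}\big).\tag{17}$$
This is trivial if $\omega_\theta=\delta$. Otherwise it follows from (15) and the triangle inequality. By the choice of $\lambda$, the set contains a point with $|z|\le\min\{\lambda,\delta\}\le\sqrt{\lambda\delta}$. Applying (17) to that point gives
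$$|\Delta_\theta|\le\min\{\lambda,\delta\}+4\omega_\theta.\tag{18}$$

If $\lambda\le4\Omega$, then (13) and (18) give $Q^k(x)\le\mathsf B+(4m+8)\Omega$, which implies (16).

Suppose instead that $\lambda>4\Omega$, and let $z=\min\mathcal C_\theta^k(x)$. If $\omega_\theta\ge\delta/4$, then $|z-\Delta_\theta|\le2\delta\le8\omega_\theta$. Otherwise $\omega_\theta\le\sqrt{\lambda\delta}/4$, and (18) gives $|\Delta_\theta|\le2\sqrt{\lambda\delta}$. Then (17) yields $|z-\Delta_\theta|\le6\omega_\theta+|z-\Delta_\theta|/2$. In both cases $|z-\Delta_\theta|\le12\omega_\theta$. The chain therefore proposes at most $\mathsf B+12\Omega$, which proves (16).

**Step 4: few tasks suffice.** Inequality (16) holds for all chains at once, so we may choose chains in hindsight. Let $\kappa=1/(6Lm)$ and $\psi_j(z)=(z-\delta_j)_+$. For $t\le k$ and $D=V^t-V^k$, define the Jensen gaps
$$\Gamma_j^{t,k}=P[\psi_j(D)]-\psi_j(PD)\ge0,\qquad\Phi^k=\sum_{j=1}^m\ \sum_{\text{blocks }I\ni k}\Gamma_j^{t_I,k}.$$
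The function $\Phi^k$ is determined before episode $k$.

Fix $x$ and $1\le j\le m$. The sequence $PV^k(x)\in[0,1]$ is nonincreasing. Cut $[K]$ into intervals on which $\lfloor PV^k(x)/\delta_j\rfloor$ is constant, and split each into maximal blocks. This gives at most $4L/\delta_j$ blocks, which we call *periods*.

In a period starting at $t^\circ$, put $\phi(k)=P[\psi_j(V^{t^\circ}-V^k)](x)$. This function is nondecreasing and at most 1. It equals $\Gamma_j^{t^\circ,k}(x)$, because $P(V^{t^\circ}-V^k)(x)<\delta_j$. Cut the period into *segments*: one where $\phi\le\delta_m$, and one for each range $(1+\kappa)^i\delta_m<\phi\le(1+\kappa)^{i+1}\delta_m$. There are at most $3m/\kappa$ segments per period.

For $y,z\ge0$ we have $\psi_j(y+z)\ge\psi_j(y)+\psi_j(z)$. So if $t\le k$ lie in the same segment,
$$P[\psi_j(V^t-V^k)](x)\le\phi(k)-\phi(t)\le\kappa\,\Gamma_j^{t^\circ,k}(x)+\delta_m.\tag{19}$$

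Take the common refinement of the segments of levels $1,\dots,j$, and split each of its intervals into maximal blocks. Call this partition $\mathcal P_j$, and let $\mathcal P_0$ consist of the maximal blocks of $[K]$. The partitions are nested, and
$$|\mathcal P_j|\lesssim L^3m^2/\delta_j.\tag{20}$$

At cell $x$ and time $k$, choose the chain with $k\in I_j\in\mathcal P_j$ for every $j$. Write $\Omega^k(x)$ for its $\Omega$. Since $V^{t_{j+1}}\ge V^k$, inequality (19) bounds each term of the sum in (12). The last term of (12) is at most $\delta_m$, because $t_m$ and $k$ share a period of level $m$. Hence
$$\mathsf B-\mathcal TV^k(x)\le\kappa\Phi^k(x)+m\delta_m.\tag{21}$$

**Step 5: summation along the trajectories.** At a visited cell the action is greedy, so $e^k=Q^k-\mathcal TV^k$. By (16) and (21), such a cell satisfies
$$e^k-\kappa\Phi^k\le(Q^k-Q^{k+1})+12m\,\Omega^k+m\delta_m.$$
Summed over all visits, the first term on the right gives at most $HSA$, and the last gives at most $m$.

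For the middle term, fix a cell $x$, a task live during $I$, and a weight $\lambda$. At successive visits with that weight, $N_\lambda$ takes the values $0,1,2,\dots$. Summing the harmonic series, and then summing over the $m+1$ weights, the total of $\omega_\theta$ over the visits to $x$ is $\widetilde O(\sigma\sqrt{\delta\,n(x,I)})$.

The chosen chains use one root task for each block of $\mathcal P_0$. For $0\le j<m$, they use one task of range $\delta_j$ for each block of $\mathcal P_{j+1}$. By (20),
$$\sum_{I\in\mathcal P_{j+1}}\sqrt{\delta_j\,n(x,I)}\le\sqrt{\delta_j\,|\mathcal P_{j+1}|\,n(x,[K])}=\widetilde O\big(\sqrt{n(x,[K])}\big),$$
and the root tasks obey the same bound. By (4) and Cauchy–Schwarz, $\sum_x\sqrt{n(x,[K])}\le HS\sqrt{AK}$. Therefore
$$\sum_{k,h}(e^k-\kappa\Phi^k)(x_h^k)\le HSA+\widetilde O\big(HS\sqrt{AK}/\epsilon\big).\tag{22}$$

**Step 6: the Jensen gaps telescope.** Let $I\ni k$ be a block, $t=t_I$ and $D=V^t-V^k$. We have $D(s)-PD(x)=e^t(x)-e^k(x)\le e^t(x)$. As $\psi_j$ is nondecreasing and 1-Lipschitz,
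$$\Gamma_j^{t,k}(x)\le P[\psi_j(D)](x)-\psi_j(D(s))+e^t(x).$$
Under $\pi^k$, the first two terms telescope to a nonpositive number. Using (11), $t\ge\lceil k/2\rceil$ and $V^\star\le V^k$, we get
$$\mathbb E_{\pi^k}\sum_h\Gamma_j^{t,k}(x_h)\le(V^t-V^\star)(s_1)+(V^\star-V^{\pi^k})(s_1)\le R^{\lceil k/2\rceil}+R^k.$$
Summing over $j$, $I$ and $k$ gives
$$\kappa\sum_k\mathbb E_{\pi^k}\sum_h\Phi^k(x_h)\le3\kappa LmR=R/2.$$

By (11), $\mathbb E_{\pi^k}\sum_he^k(x_h)=R^k$. The conditional means of the episodes on the left side of (22) therefore sum to at least $R/2$. Each episode contributes at most $2H$ in absolute value, so (F1) gives
$$R/2\le HSA+\widetilde O\big(HS\sqrt{AK}/\epsilon\big)+O(H\sqrt{K\iota}).$$
If $K\ge A$, then $HSA\le HS\sqrt{AK}$ and the lemma follows. If $K<A$, it follows from $R\le K\le\sqrt{AK}$. ∎
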